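# Stochastic OGM-G via Conservation Laws with a Maximized Center, and the Optimal Cost of Making Noisy Gradients Small

Claude

*Autonomous unpublished manuscript*

## Abstract

Suh, Roh, and Ryu (2022) proved that the OGM-G ODE with damping $p/(T-t)$, $p\ge3$, satisfies $\|\nabla f(X(T))\|^2\le 2(p-1)\Delta/T^2$, where $\Delta$ is the initial optimality gap. We replace $2(p-1)$ by the exact constant $p+1$. For $p>3$, we extend the guarantee to noisy gradients with an arbitrarily small loss in this constant. The main tool is to maximize the conservation law over the center of the dilated coordinates.

A discretization gives a single-loop stochastic method that reaches gradient norm $\varepsilon$ on $L$-smooth convex functions with
$$\mathcal O\Big(\frac{\sqrt{L\Delta}}{\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\log^2\frac{L\Delta}{\varepsilon^2}\Big)$$
stochastic gradients of variance $\sigma^2$. Finally, we prove that every algorithm needs the squared logarithm. This closes the gap between the single logarithm in the lower bound and the cubed logarithm in the upper bound of Foster et al. (2019).

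## 1. Introduction

OGM-G reduces the gradient norm of a smooth convex function at an accelerated rate. Suh, Roh, and Ryu (2022) explained this rate through the ODE
$$\ddot X+\frac{p}{T-t}\dot X+2\nabla f(X)=0,\qquad X(0)=X_0,\quad \dot X(0)=0,\tag{1}$$
whose parameter is $r=-p$ in their notation. Their Theorems 4.2 and 4.3 state that, for $p\ge3$,
$$\|\nabla f(X(T))\|^2\le\frac{2(p-1)\big(f(X_0)-f(X(T))\big)}{T^2}.\tag{2}$$
They suggest stochastic differential equations as a direction for further work.

Their proof uses coordinates centered at the terminal point $X(T)$. With noisy gradients, this point depends on future noise, so the error terms need not have mean zero. In this work, we maximize the energy over all possible centers. The result depends only on the present state, and for $p>3$ it is smooth enough to absorb noise.

We use this energy to obtain a stochastic version of (2), and we pair it with a new dilation that gives the exact noiseless constant. We then discretize the argument and show that the resulting oracle complexity is optimal.

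### 1.1 Preliminaries and notation

Throughout, $f\colon\mathbb R^d\to\mathbb R$ is convex and differentiable, and $f_\star=\inf f>-\infty$. The number $\Delta$ bounds $f-f_\star$ at the starting point. We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz. We write
$$D_f(c,x)=f(c)-f(x)-\langle\nabla f(x),c-x\rangle\ge0.$$

**The OGM-G SDE.** For $L$-smooth $f$, consider
$$dX=V\,dt,\qquad dV=-\Big(\frac{p}{T-t}V+2\nabla f(X)\Big)dt-2\,dM,\tag{3}$$
with $X(0)=X_0$ and $V(0)=0$. Here $M$ is the Itô integral of a progressively measurable matrix process $\Sigma_t$ against a Brownian motion. We assume $\|\Sigma_t\|_F\le\sigma(t)$ for a deterministic $\sigma\in L^2(0,T)$. On compact subintervals of $[0,T)$ the drift is Lipschitz, so the solution exists and has bounded second moments there. For $\Sigma=0$, (3) is (1).

**Stochastic oracles.** An oracle of variance $\sigma^2$ answers a query $x$ with a vector $G$, drawn with fresh randomness, such that
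$$\mathbb EG=\nabla f(x),\qquad \mathbb E\|G-\nabla f(x)\|^2\le\sigma^2.$$
The goal is to output $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. In the *gap setting*, we know $\Delta$ and put $\kappa=L\Delta/\varepsilon^2$. In the *distance setting*, we know that a minimizer lies within distance $R$ of the starting point and put $\kappa=LR/\varepsilon$.

### 1.2 Prior work

OGM-G is due to Kim and Fessler (2021). Lee, Park, and Ryu (2021) and Zhou et al. (2022) gave Lyapunov analyses and related methods with decreasing momentum. Following Suh, Roh, and Ryu (2022), Kim and Yang (2023) and Kim et al. (2023) developed the symmetry between OGM-G and methods that reduce function values. Kim, Ryu, and Das Gupta (2026) introduced lemniscate acceleration for the distance setting. Grimmer, Jo, and Park (2026) proved that it and OGM-G are exactly optimal among fixed-step methods. These guarantees for OGM-G and its relatives assume exact gradients.

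For stochastic gradients, Allen-Zhu (2018) introduced recursive regularization, which solves a sequence of increasingly regularized problems. Foster et al. (2019) combined it with acceleration. Their upper bound has the form $\sqrt\kappa+\sigma^2/\varepsilon^2$, with one logarithmic factor on the first term and a cubed logarithm on the second. Their lower bound is $\Omega(\sqrt\kappa+\sigma^2\varepsilon^{-2}\log\kappa)$. These are the best bounds on the noise term known to us. Lan, Ouyang, and Zhang (2023) removed the logarithm from the regularization approach for exact gradients.

We borrow several techniques.

- Absorbing noise through the curvature of a maximized function is the mechanism of dual averaging (Nesterov, 2009).
- Our dilation is chosen to be tight on affine functions, like the multipliers of Drori and Teboulle (2014), and is reversed in time as in Kim et al. (2023).
- Our lower bound uses random hidden directions (Woodworth and Srebro, 2016), a bounded reparametrization of queries (Carmon et al., 2020), and an oracle that reveals a direction with small probability (Arjevani et al., 2023).

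### 1.3 Contribution

Theorem 3.2 improves (2) to the exact constant $p+1$, and Theorem 3.3 extends it to the SDE (3). Theorem 4.1 transfers the stochastic guarantee to an implementable method, which needs $\mathcal O(\sqrt\kappa+\sigma^2\varepsilon^{-2}\log^2\kappa)$ oracle calls. Theorem 5.1 shows that every randomized algorithm needs $\Omega(\sigma^2\varepsilon^{-2}\log^2\kappa)$ calls, even if it also receives exact function values. Thus both bounds of Foster et al. (2019) improve, and they meet.

## 2. Conservation laws with a maximized center

Write $s=T-t$. Let $A$ and $B$ be smooth scalar functions on $[0,T)$. To the dilated coordinate $W=A(t)(X-c)$ with center $c\in\mathbb R^d$, we associate the energy
$$\Phi_c(t)=2A\big(f(X)-f(c)\big)+\frac A2\|V\|^2+\dot A\langle V,X-c\rangle-\frac B2\|X-c\|^2.$$
Since $X$ has $C^1$ paths, the chain rule applies to $f(X)$. Itô's formula for the remaining terms gives
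$$\begin{aligned}d\Phi_c={}&-\big[Q_t(V,X-c)+2\dot A\,D_f(c,X)\big]dt\\&-2\langle AV+\dot A(X-c),dM\rangle+2A\|\Sigma\|_F^2\,dt,\end{aligned}\tag{4}$$
where
$$Q_t(v,x)=\Big(\frac{pA}s-\frac32\dot A\Big)\|v\|^2+\Big(B+\frac{p\dot A}s-\ddot A\Big)\langle v,x\rangle+\frac{\dot B}2\|x\|^2.$$
The stochastic integral in (4) is affine in $c$. Hence the integrated identity holds almost surely for all $c$ at once.

Call $(A,B)$ *admissible* if $A>0$, $\dot A\ge0$, $B\ge0$, and $Q_t\ge0$. Convex combinations of admissible pairs are admissible. When $B>0$, the energy is $B$-strongly concave in $c$, and we define
$$\Psi(t)=\max_c\Phi_c(t).$$

**Lemma 2.1.** *Let $f$ be $L$-smooth, and let $(A,B)$ be admissible with $B>0$. For $t<T$,*
$$\mathbb E\Psi(t)\le2A(0)\Delta+2\int_0^t\Big(A+\frac{\dot A^2}{B}\Big)\sigma^2\,du.$$

*Proof.* Since $V(0)=0$, we have $\Psi(0)\le2A(0)\Delta$.

The maximizer $c_u$ at time $u$ is the proximal point of $(2A/B)f$ at $X-\dot AV/B$. It is a Lipschitz function of the state, so it is adapted and square integrable, and $\Psi(u)$ is integrable. Strong concavity gives
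$$\Phi_c(u)\le\Psi(u)-\tfrac12B(u)\|c-c_u\|^2.$$
Integrate (4) over $[u,u']$ and drop the bracket, which is nonnegative. For every $c$,
$$\begin{aligned}\Phi_c(u')\le{}&\Psi(u)-2\int_u^{u'}\langle AV+\dot A(X-c_u),dM\rangle+2\int_u^{u'}A\sigma^2\\&+2\Big\langle c-c_u,\int_u^{u'}\dot A\,dM\Big\rangle-\frac{B(u)}2\|c-c_u\|^2.\end{aligned}$$
The second line is at most $\frac2{B(u)}\|\int_u^{u'}\dot A\,dM\|^2$. The stochastic integral in the first line has mean zero. Maximizing over $c$ and using the Itô isometry gives
$$\mathbb E\Psi(u')\le\mathbb E\Psi(u)+2\int_u^{u'}\Big(A+\frac{\dot A^2}{B(u)}\Big)\sigma^2.$$
Sum over a partition of $[0,t]$ and let its mesh tend to zero. ∎

## 3. Continuous-time analysis of stochastic OGM-G

Put $q=p-1$. In the proofs we take $T=1$. The general case follows by rescaling time, which replaces $f$ by $T^2f$ and $\Sigma$ by $T^{3/2}\Sigma$.

Up to normalization, the energy behind (2) corresponds to
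$$A_1=\frac q{s^2},\qquad B_1=\frac{2q(p-3)}{s^4}.$$
Here $Q_t(v,x)=q(p-3)s^{-5}\|sv+2x\|^2$, so this pair is admissible for $p\ge3$.

Our second pair is built from the trajectory of (1) on the function $f(x)=x$, namely
$$\xi=\frac{s^2(q+2-2s^q)}{q(q+2)}.$$
Define
$$A_2=\frac{1-s^2/2}{\xi},\qquad B_2=\frac{2(A_2-A_2(0))+\dot A_2\dot\xi}{\xi}.$$

**Lemma 3.1.** *For $p\ge3$, the pair $(A_2,B_2)$ is admissible and $2A_2(0)=p+1$. Both pairs satisfy*
$$A\le\frac q{s^2},\qquad \dot A\le\frac{2pq}{3s^3},\tag{5}$$
*and, as $s\to0$,*
$$s^2A\to q,\qquad s^3\dot A\to2q,\qquad s^4B\to2q(q-2).\tag{6}$$

The calculation is in Appendix A.

### 3.1 The exact constant without noise

**Theorem 3.2.** *For $p\ge3$, a solution of (1) satisfies*
$$\|\nabla f(X(T))\|^2\le\frac{(p+1)\big(f(X_0)-f(X(T))\big)}{T^2}.$$
*The constant $p+1$ cannot be lowered, even if $f(X(T))$ is replaced by $f_\star$.*

*Proof.* Suh, Roh, and Ryu (2022, Appendix D.3) show that $X$ extends continuously to $T$ and that $\dot X/s\to-2g/q$, where $g=\nabla f(X(T))$. Consequently,
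$$\frac{X-X(T)}{s^2}\to\frac gq,\qquad \frac{f(X)-f(X(T))}{s^2}\to\frac{\|g\|^2}q.$$
Use $(A_2,B_2)$ and $c=X(T)$. By (6),
$$\lim_{t\to T}\Phi_c(t)=\Big(2+\frac2q-\frac4q-\frac{q-2}q\Big)\|g\|^2=\|g\|^2.$$
By (4), this limit is at most $\Phi_c(0)=(p+1)(f(X_0)-f(c))$.

For sharpness, take $f(x)=x+\frac L2\min\{x,0\}^2$ and $X_0=1/(p+1)$. Then $X=\xi$ and equality holds. Moreover, $f(X(T))-f_\star=1/(2L)$ tends to zero as $L\to\infty$. ∎

### 3.2 The OGM-G SDE for $p>3$

**Theorem 3.3.** *Let $f$ be convex and $L$-smooth, and let $p>3$. The solution of (3) has an almost sure limit $X(T)$. For every $\gamma\in(0,p-3]$,*
$$\mathbb E\|\nabla f(X(T))\|^2\le\frac{(p+1+\gamma)\Delta}{T^2}+\frac{p^3}{\gamma}\int_0^T\frac{\sigma(t)^2}{(T-t)^2}\,dt.$$

The bound does not depend on $L$ or on the dimension.

*Proof.* Identity (4) with $A=1$, $B=0$, and $c=X_0$ gives $\mathbb E\|V(t)\|^2\le4\Delta+4\int_0^T\sigma^2$. Thus $\int_0^T\|V\|\,dt<\infty$ almost surely, and $X(T)$ exists.

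Let $(A,B)$ be the convex combination that puts weight $\gamma/(p-3)$ on $(A_1,B_1)$ and the rest on $(A_2,B_2)$. It is admissible, it satisfies (5) and (6), and
$$2A(0)=p+1+\gamma,\qquad B\ge2q\gamma/s^4.$$
Since $\gamma\le p-3\le p^2/12$,
$$2\Big(A+\frac{\dot A^2}B\Big)\le\frac{2q}{s^2}\Big(1+\frac{2p^2}{9\gamma}\Big)\le\frac{p^3}{\gamma s^2}.$$
Lemma 2.1 therefore bounds $\mathbb E\Psi(t)$ by the right side of the claim.

Now put $g=\nabla f(X(t))$ and $\alpha=s^2/q$, and test $\Psi(t)$ with $c=X(t)-\alpha g$. Smoothness gives $f(X)-f(c)\ge\alpha(1-L\alpha/2)\|g\|^2$. Minimizing the remaining terms over $V$ gives
$$\Psi(t)\ge\Big[2A\alpha\Big(1-\frac{L\alpha}2\Big)-\frac{\dot A^2\alpha^2}{2A}-\frac{B\alpha^2}2\Big]\|g\|^2.$$
The bracket is deterministic. By (6), it tends to $2-\frac2q-\frac{q-2}q=1$. Fatou's lemma completes the proof. ∎

## 4. Discretization in dilated coordinates

Fix $N\ge1$, let $\eta=1/(2L)$, and set $x_{-1}=x_0$. For $k=0,\dots,N-1$, define
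$$y_k=x_k+\frac{N-k}{N-k+4}(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\eta G_k.\tag{7}$$
Conditionally on the past, $G_k$ has mean $\nabla f(y_k)$ and variance at most $\sigma_k^2$. With $\eta=2h^2$ and $T=Nh$, this discretizes the dynamics with $p=4$. It is stochastic gradient descent with a Nesterov momentum schedule run backward.

**Theorem 4.1.** *If $f$ is convex and $L$-smooth, then (7) satisfies*
$$\mathbb E\|\nabla f(x_N)\|^2\le\frac{144L\Delta}{(N+3)(N+4)}+72\sum_{k=0}^{N-1}\frac{\sigma_k^2}{(N-k+2)(N-k+3)}.$$

*Proof outline.* We dilate by $1/((N-k+3)(N-k+4))$ and construct an energy that an exact step cannot increase, whatever the center. Its maximum over the center has bounded curvature, so noise enters only through its variance. Appendix B gives the full proof.

**Corollary 4.2.** *In both the gap setting and the distance setting, with $\kappa\ge2$, one can achieve $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ with*
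$$\mathcal O\Big(\sqrt\kappa+\frac{\sigma^2}{\varepsilon^2}\log^2\kappa\Big)$$
*calls to an oracle of variance $\sigma^2$.*

*Proof.* In the gap setting, take $N=\lceil17\sqrt\kappa\rceil$ and $H_N=\sum_{j=1}^N1/j$. Let $G_k$ be the average of
$$b_k=1+\Big\lfloor\frac{144\sigma^2H_N}{\varepsilon^2(N-k)}\Big\rfloor$$
oracle answers, so that $\sigma_k^2=\sigma^2/b_k$. Each of the two terms in Theorem 4.1 is at most $\varepsilon^2/2$. The number of calls is at most $N+144\sigma^2H_N^2/\varepsilon^2$.

In the distance setting, we concatenate two methods, as Nesterov et al. (2020) do for exact gradients. Run the method of Lan (2012) on the ball of radius $R$ around the starting point. After $S$ calls, its expected gap is $\mathcal O(LR^2/S^2+\sigma R/\sqrt S)$. Hence $\mathcal O(\sqrt\kappa+\sigma^2/\varepsilon^2)$ calls make the expected gap at most $\varepsilon R$. The bound of Theorem 4.1 is affine in the initial gap, so the first case applies with $\Delta=\varepsilon R$. ∎

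## 5. A matching lower bound

**Theorem 5.1.** *There are universal constants $c_0,\kappa_0>0$ with the following property. Let $L,\sigma,\varepsilon>0$ and $\kappa\ge\kappa_0$. In a sufficiently large dimension, consider any randomized algorithm that makes at most*
$$S\le c_0\frac{\sigma^2}{\varepsilon^2}\log^2\kappa$$
*queries. There exist an $L$-smooth convex $f$ with a minimizer $x_\star$, and an oracle of variance $\sigma^2$, such that*
$$f(0)-f_\star\le\frac{\kappa\varepsilon^2}L,\qquad\|x_\star\|\le\frac{\kappa\varepsilon}L,\qquad\mathbb P\big(\|\nabla f(\hat x)\|\ge3\varepsilon\big)\ge\frac12.$$
*This holds even if each query also returns the exact value of $f$.*

The hard function has $K\asymp\log\kappa$ levels, each contributing a gradient of size about $\varepsilon/\sqrt K$ until it is solved. Solving a level replaces all deeper levels with new ones. The oracle concentrates its variance on the levels whose solution would be progress. Each unit of progress then costs about $K\sigma^2/\varepsilon^2$ queries, and about $K$ units are needed.

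### 5.1 A convex function on a binary tree

*Nodes* $v$ are binary words of length $|v|<K$, and *leaves* $\pi$ are words of length $K$. We write $v\prec\pi$ when $v$ is a proper prefix of $\pi$. Let $Z(\pi)$ be the number of zeros in $\pi$.

Fix a smooth $\vartheta\colon\mathbb R\to[0,\frac\pi2]$ that equals $0$ on $(-\infty,\frac14]$ and $\frac\pi2$ on $[\frac12,\infty)$. Put $\phi_0=\cos\vartheta$ and $\phi_1=\sin\vartheta$. Let $\Gamma\ge1$ bound their first and second derivatives, and set $a=1/(2000\Gamma)$.

With one real variable $y_v$ per node, define $F_\pi=0$ at leaves and
$$F_v(y)=\tfrac12(y_v-1)^2+a\,\phi_0(y_v)F_{v0}(y)+a\,\phi_1(y_v)F_{v1}(y).$$
Let $\chi_\emptyset=1$ and $\chi_{vi}=\chi_v\phi_i(y_v)$. Since $\phi_0^2+\phi_1^2=1$, the numbers $\chi_\pi^2$ form a probability distribution on the leaves, and $\chi_v^2=\sum_{\pi\succ v}\chi_\pi^2$. Call a word *active* if its $\chi$ is positive. Differentiation gives
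$$\frac{\partial F_\emptyset}{\partial y_v}=a^{|v|}\chi_vr_v,\qquad r_v=y_v-1+a\sum_{i=0}^1\phi_i'(y_v)F_{vi}.\tag{8}$$

Next, give each node a block $x_v\in\mathbb R^m$ and a unit vector $\theta_v\in\mathbb R^m$. Fix a smooth cutoff $\varsigma$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and $0$ on $[3,\infty)$. The map $\rho(z)=\varsigma(\|z\|)z$ has norm at most $3$. Its first two derivatives are bounded in operator norm by a constant $C_0\ge1$ independent of $m$.

Put $\beta(z)=5C_0(\|z\|-1)_+^2$ and define
$$f_\theta(x)=F_\emptyset(y)+\sum_va^{|v|}\beta(z_v),\qquad z_v=\frac{x_v}{a^{|v|}},\quad y_v=\langle\theta_v,\rho(z_v)\rangle.$$
By (8), the block of the gradient at $v$ is
$$\nabla_vf_\theta(x)=\chi_vr_v\,D\rho(z_v)^{\top}\theta_v+\nabla\beta(z_v).\tag{9}$$

**Lemma 5.2.** *There is a universal $\Lambda>1$ such that $f_\theta$ is convex and $\Lambda^K$-smooth. It attains its minimum value $0$ at a point of norm at most $2$, and $f_\theta(0)\le9$. At every $x$, we have $|r_v|\le5$ and*
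$$\|\nabla f_\theta(x)\|^2\ge\frac1{25}\sum_\pi\chi_\pi^2Z(\pi).\tag{10}$$

The proof is in Appendix C.

### 5.2 Allocating the noise

An algorithm may leave some levels unsolved and return to them later. To account for this, we assign each word a weight $w$ and a progress value $\tau$. Set $w(\emptyset)=1$, $\tau(\emptyset)=0$, and
$$\begin{aligned}w(v0)&=w(v)/2,&\tau(v0)&=\tau(v),\\ w(v1)&=\min\{2w(v),1\},\qquad&\tau(v1)&=\tau(v)+w(v).\end{aligned}$$
A node $v\prec\pi$ is *pending for $\pi$* if $\tau(v1)>\tau(\pi)$.

**Lemma 5.3.** *Every leaf $\pi$ satisfies*
$$\tau(\pi)\ge K-2Z(\pi),\qquad\sum_{v\text{ pending for }\pi}\sqrt{w(v)}\le7.$$

*Proof.* A 1-step taken at weight less than $1$ undoes one halving, so there are at most $Z(\pi)$ such steps. At least $K-2Z(\pi)$ other 1-steps remain, and each adds $1$ to $\tau$.

At a pending node, $\pi$ takes a 0-step. Suppose $v\prec v'\prec v''$ are pending and have the same weight $w$. Between $v$ and $v'$, the weight falls to $w/2$ and later returns to $w$. This requires a 1-step at weight $w/2$. The same holds between $v'$ and $v''$. Hence $\tau(\pi)\ge\tau(v)+w=\tau(v1)$, a contradiction.

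Each weight therefore occurs at most twice among pending nodes, and the sum is at most $2\sum_{j\ge0}2^{-j/2}<7$. ∎

Fix $\lambda>0$. At a query $x$, call an active node *protected* if it is pending for every active leaf below it. Set $\lambda_v=\min\{1,\lambda/\sqrt{w(v)}\}$ for protected nodes and $\lambda_v=1$ otherwise. The oracle draws one uniform $U\in[0,1]$ and returns the blocks
$$G_v=\frac{\mathbf 1\{U\le\lambda_v\}}{\lambda_v}\,\chi_vr_v\,D\rho(z_v)^\top\theta_v+\nabla\beta(z_v).$$
By (9), $G$ is unbiased. By Lemmas 5.2 and 5.3, its variance is at most
$$\frac{25C_0^2}\lambda\sum_{v\text{ protected}}\chi_v^2\sqrt{w(v)}\le\frac{25C_0^2}\lambda\sum_\pi\chi_\pi^2\sum_{v\text{ pending for }\pi}\sqrt{w(v)}\le\frac{175C_0^2}\lambda.\tag{11}$$
We say that the query *reveals* $v$ if $v$ is active and $U\le\lambda_v$.

### 5.3 Proof of Theorem 5.1

We first work with $f_\theta$ and assume $S\le K/(16\lambda)$. Draw the $\theta_v$ independently and uniformly from the unit sphere, with $m\ge576\cdot2^K(S+1)$. Regard the output as query $S+1$.

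**Unrevealed directions stay hidden.** Let $\mathcal E$ be the event that, at each query, $y_v\le\frac14$ for every node not revealed by an earlier query.

Fix $v$. Condition on the algorithm's randomness, on the oracle's variables $U_1,\dots,U_S$, and on all $\theta_u$ with $u\ne v$. Until $v$ is revealed, the answers depend on $\theta_v$ only through the numbers $y_v=\langle\theta_v,\rho(z_v)\rangle$. This includes the function values. These numbers also determine when $v$ is revealed.

Apply Gram–Schmidt to the successive vectors $\rho(z_v)$, up to and including the revealing query. When a vector is dependent, and after $v$ is revealed, continue by a fixed rule. This gives orthonormal $e_1,\dots,e_{S+1}$, where each $e_j$ is determined by the numbers $\langle\theta_v,e_i\rangle$ with $i<j$.

By rotation invariance, these inner products have the law of the first $S+1$ coordinates of $\theta_v$. Their sum of squares thus has mean $(S+1)/m$. Since $\|\rho\|\le3$, a failure of $\mathcal E$ at $v$ forces this sum to exceed $1/144$. Markov's inequality and a union bound over the nodes give $\mathbb P(\mathcal E)\ge\frac34$.

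**Progress is slow.** Let $\Theta_j$ be the largest $\tau(v1)$ among nodes revealed by the first $j$ queries, or $0$ if there are none.

Assume $\mathcal E$. A leaf that is active at query $j+1$ takes 1-steps only at previously revealed nodes. Considering its last 1-step gives
$$\tau(\pi)\le\Theta_j\quad\text{for every leaf }\pi\text{ active at query }j+1.\tag{12}$$
Suppose this query reveals a node $v$ with $\tau(v1)>\Theta_j$. By (12), $v$ is protected, so $U_{j+1}\le\lambda/\sqrt{w(v)}$. Since $v$ has an active leaf below it, (12) also gives $\tau(v)\le\Theta_j$. Therefore $\tau(v1)-\Theta_j\le w(v)$, and
$$\Theta_{j+1}-\Theta_j\le\min\{1,\lambda^2/U_{j+1}^2\}.$$
The right side has mean at most $2\lambda$. By Markov's inequality, its sum over $S$ queries is at most $K/2$ with probability at least $\frac34$.

With probability at least $\frac12$, therefore, $\mathcal E$ holds and $\Theta_S\le K/2$. In that case, (12) and Lemma 5.3 give $Z(\pi)\ge K/4$ for every leaf active at the output. By (10),
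$$\|\nabla f_\theta(\hat x)\|^2\ge K/100.\tag{13}$$
By averaging, (13) holds with probability at least $\frac12$ for some fixed $\theta$.

**Scaling.** Set
$$K=\Big\lfloor\log_\Lambda\frac\kappa{8100}\Big\rfloor,\qquad\delta=\frac{30\varepsilon}{\sqrt K},\qquad\ell=\frac{\delta\Lambda^K}L,\qquad\lambda=\frac{175C_0^2\delta^2}{\sigma^2}.$$
Use $f(x)=\delta\ell f_\theta(x/\ell)$ with the oracle $\delta G(x/\ell)$. This function is $L$-smooth, and (11) bounds the variance by $\sigma^2$. The initial gap is at most $9\delta\ell\le\kappa\varepsilon^2/L$. A minimizer has norm at most $2\ell\le\kappa\varepsilon/L$.

Inequality (13) becomes $\|\nabla f(\hat x)\|\ge3\varepsilon$. The permitted number of queries, $K/(16\lambda)$, is a universal multiple of $K^2\sigma^2/\varepsilon^2$. For large $\kappa_0$, we have $K\ge1$ and $K\asymp\log\kappa$. ∎

### 5.4 Discussion

**The optimal complexity.** With exact gradients, deterministic first-order algorithms need $\Omega(\sqrt\kappa)$ queries in both settings, in sufficiently large dimension (Carmon et al., 2021). Combine this with Corollary 4.2 and Theorem 5.1. For large $\kappa$, algorithms whose only randomness comes from the oracle have dimension-free minimax complexity
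$$\Theta\Big(\sqrt\kappa+\frac{\sigma^2}{\varepsilon^2}\log^2\kappa\Big).$$
The restriction on randomness enters only through the cited bound for the first term. The conclusion also holds for the criterion $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$.

**Where a logarithm is saved.** The usual analysis of recursive regularization adds the errors of $K\asymp\log\kappa$ stages by the triangle inequality. Each stage then needs accuracy $\varepsilon/K$. In Theorems 3.3 and 4.1, the *squared* errors of the dyadic time scales add, so accuracy $\varepsilon/\sqrt K$ per scale suffices.

**Scope of the lower bound.** Theorem 5.1 concerns general unbiased oracles of bounded variance. It makes no claim for fixed dimension, or for oracles required to be gradients of smooth convex sample functions.

## 6. Conclusion

Maximizing over the center turns the conservation law of the OGM-G ODE into an energy that tolerates noise. Together with a dilation adapted to affine functions, this yields the exact noiseless constant and its stochastic extension. The discrete version attains the optimal oracle complexity, including the logarithmic factor.

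Our stochastic bound requires $p>3$, because strong concavity in the center vanishes at $p=3$. The sharp effect of noise at this critical damping remains open, as do the best numerical constants in the noise terms.

## References

- Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.
- Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. Lower bounds for finding stationary points II: First-order methods. *Mathematical Programming*, 2021.
- Drori, Y. and Teboulle, M. Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming*, 2014.
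- Foster, D. J., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
- Grimmer, B., Jo, S., and Park, C. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.
- Kim, D. and Fessler, J. A. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *Journal of Optimization Theory and Applications*, 2021.
- Kim, H., Ryu, E. K., and Das Gupta, S. A domain-specific harness for end-to-end automation of optimization research. arXiv:2608.07407, 2026.
- Kim, J., Ozdaglar, A., Park, C., and Ryu, E. K. Time-reversed dissipation induces duality between minimizing gradient norm and function value. *NeurIPS*, 2023.
- Kim, J. and Yang, I. Unifying Nesterov's accelerated gradient methods for convex and strongly convex objective functions. arXiv:2301.03576, 2023.
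- Lan, G. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.
- Lan, G., Ouyang, Y., and Zhang, Z. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.
- Lee, J., Park, C., and Ryu, E. K. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.
- Nesterov, Y. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 2009.
- Nesterov, Y., Gasnikov, A., Guminov, S., and Dvurechensky, P. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optimization Methods and Software*, 2020.
- Suh, J. J., Roh, G., and Ryu, E. K. Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems. *ICML*, 2022.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
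- Zhou, K., Tian, L., So, A. M.-C., and Cheng, J. Practical schemes for finding near-stationary points of convex finite-sums. *AISTATS*, 2022.

## A. Omitted calculations of Section 3

We prove Lemma 3.1. Its claims about $(A_1,B_1)$ are immediate, so write $(A,B)=(A_2,B_2)$. Direct differentiation gives
$$\dot\xi=-\frac{2s(1-s^q)}q,\qquad\ddot\xi+\frac ps\dot\xi+2=0,\qquad(p+1)\xi+s\dot\xi=s^2.\tag{14}$$
In particular, $\xi(0)=1/(p+1)$, $2A(0)=p+1$, and $B(0)=0$.

**Growth of $A$.** For fixed $s=e^{-z}$, define $h(q)=qs^q/(q+2-2s^q)$. Then
$$\frac{s\dot A}A=2+2\big(h(2)-h(q)\big),\qquad\frac1{h(q)}=e^{qz}+2\int_0^ze^{qu}\,du.$$
The second formula shows that $0\le(1/h)'\le z/h$. Hence, for $q\ge2$,
$$0\le-h'(q)\le zh(q)\le ze^{-2z}<\tfrac13.$$
Integrating from $2$ to $q$ gives
$$2\le\frac{s\dot A}A\le\frac{2p}3.\tag{15}$$
As $s\to0$, we have $\xi\sim s^2/q$, $\dot\xi\sim-2s/q$, and $s\dot A/A\to2$. These give (6). By (15), $s^2A$ is nondecreasing in $t$, so it is at most its limit $q$. This and (15) give (5).

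**Nonnegativity of $Q_t$.** It suffices to treat scalar arguments. Take $f(x)=x$, $X=\xi$, and $c=0$. The definition of $B$ and (14) give
$$\Phi_0=A\xi+A(0)\xi+\frac{\dot\xi}2\frac d{dt}(A\xi)=1-\frac{s^2}2+\frac{(p+1)\xi+s\dot\xi}2=1.$$
Identity (4) therefore gives $Q_t(\dot\xi,\xi)=0$.

Differentiating $B\xi=2(A-A(0))+\dot A\dot\xi$ and using (14) gives
$$\partial_xQ_t(\dot\xi,\xi)=\Big(B+\frac{p\dot A}s-\ddot A\Big)\dot\xi+\dot B\xi=0.$$
For $0<t<1$ we have $\dot\xi\ne0$, so Euler's identity for quadratic forms also gives $\partial_vQ_t(\dot\xi,\xi)=0$. Thus $(\dot\xi,\xi)$ lies in the kernel of $Q_t$, and
$$Q_t(v,x)=\Big(\frac{pA}s-\frac32\dot A\Big)\Big\|v-\frac{\dot\xi}\xi x\Big\|^2.$$
This is nonnegative by (15). Taking $v=0$ shows that $\dot B\ge0$, and hence $B\ge0$. ∎

## B. Proof of Theorem 4.1

**An auxiliary function.** The conjugate $f^*$ is $2\eta$-strongly convex. Hence
$$\tilde f=\big(f^*-\tfrac\eta2\|\cdot\|^2\big)^*$$
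is convex and $1/\eta$-smooth, and $\inf\tilde f=-f^*(0)=f_\star$. For $g=\nabla f(y)$, conjugacy gives
$$\nabla\tilde f(y-\eta g)=g,\qquad\tilde f(y-\eta g)=f(y)-\tfrac\eta2\|g\|^2.\tag{16}$$
Apply monotonicity of $\nabla\tilde f$ and smoothness of $\tilde f$ between $y-\eta g$ and $y$. Using $\|g\|^2\le2L(f(y)-f_\star)$, we obtain
$$\|\nabla f(y)\|\le\|\nabla\tilde f(y)\|,\qquad\tilde f(y)-f_\star\le f(y)-f_\star+\eta\|g\|^2\le2(f(y)-f_\star).\tag{17}$$

**The energy.** With $n=N-k+3$, put
$$A_k=\frac1{n(n+1)},\qquad J_k=(n-3)(n+2).$$
Define $W_k=A_k(x_k-c)$, $P_k=W_k-W_{k-1}$, and
$$\Phi_k(x_k;c)=\eta A_k\big(\tilde f(x_k)-\tilde f(c)\big)+\frac{J_k}2\|P_k\|^2-3\|W_k\|^2.$$
We regard $\Phi_k$ as a function of $x=x_k$ and $c$, with $x_{k-1}$ fixed.

Since $A_k-A_{k-1}=2A_k/(n+2)$, the Hessian blocks of its last two terms are the following multiples of the identity:
$$\begin{aligned}xx:&\quad(J_k-6)A_k^2\le A_k,\\ xc:&\quad(12-2n)A_k^2,\\ cc:&\quad\Big(\frac{4(n-3)}{n+2}-6\Big)A_k^2\le-2A_k^2.\end{aligned}\tag{18}$$
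In particular, $\Psi_k(x)=\max_c\Phi_k(x;c)$ is attained at a unique center.

**An exact step.** Let $k<N$ and $g=\nabla f(y_k)$. Put $\bar x=y_k-\eta g$, $\bar W=A_{k+1}(\bar x-c)$, and $\bar P=\bar W-W_k$. Then
$$x_k-x_{k-1}=(n+1)(n+2)P_k-2(n+1)W_k,\qquad\bar x-x_k=n(n-1)\bar P-2nW_k.$$
The momentum coefficient in (7) is $(n-3)/(n+1)$, so
$$\eta g=J_kP_k-n(n-1)\bar P+6W_k.$$
By (16), $g=\nabla\tilde f(\bar x)$. Add the convexity inequalities from $\bar x$ to $x_k$ and from $\bar x$ to $c$, with weights $A_k$ and $A_{k+1}-A_k$:
$$A_{k+1}\big(\tilde f(\bar x)-\tilde f(c)\big)-A_k\big(\tilde f(x_k)-\tilde f(c)\big)\le\langle g,\bar P\rangle.$$
Substitute the formula for $\eta g$. The terms in $\langle W_k,\bar P\rangle$ cancel, leaving
$$\Phi_{k+1}(\bar x;c)-\Phi_k(x_k;c)\le-\frac{J_k}2\|\bar P-P_k\|^2+\Big(\frac{J_k+J_{k+1}}2-n(n-1)-3\Big)\|\bar P\|^2.$$
This is nonpositive because $0\le J_{k+1}\le J_k=n(n-1)-6$. Since $c$ is arbitrary,
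$$\Psi_{k+1}(\bar x)\le\Psi_k(x_k).\tag{19}$$

**The noise.** Let $\bar c$ maximize $\Phi_k(x;\cdot)$. We use (18), smoothness of $\tilde f$, and $|12-2n|\le2n$ for $n\ge3$. For all $e$ and $c$,
$$\begin{aligned}\Phi_k(x+e;c)\le{}&\Psi_k(x)+\langle\nabla_x\Phi_k(x;\bar c),e\rangle+A_k\|e\|^2\\&+2nA_k^2\|c-\bar c\|\|e\|-A_k^2\|c-\bar c\|^2.\end{aligned}$$
The second line is at most $n^2A_k^2\|e\|^2\le A_k\|e\|^2$.

Apply this at index $k+1$, with $x=\bar x$ and $e=-\eta(G_k-g)$. Both $\bar x$ and $\bar c$ are determined before $G_k$ is drawn, so the linear term has conditional mean zero. Together with (19), this gives
$$\mathbb E\Psi_{k+1}(x_{k+1})\le\mathbb E\Psi_k(x_k)+2\eta^2A_{k+1}\sigma_k^2.\tag{20}$$

**The endpoints.** Since $x_{-1}=x_0$, the quadratic part of $\Phi_0(x_0;c)$ is a negative multiple of $\|x_0-c\|^2$, by (18). Hence (17) gives $\Psi_0(x_0)\le2\eta A_0\Delta$.

At $k=N$, we have $A_N=1/12$ and $J_N=0$. Choose $c=x_N-\frac23\eta\nabla\tilde f(x_N)$. Smoothness and (17) give
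$$\Psi_N(x_N)\ge\Big(\frac1{27}-\frac1{108}\Big)\eta^2\|\nabla\tilde f(x_N)\|^2\ge\frac{\eta^2}{36}\|\nabla f(x_N)\|^2.$$
Sum (20) over $k$ and multiply by $36/\eta^2$. ∎

## C. Proof of Lemma 5.2

We always have $|y_v|\le3$. On this cube, induction from the leaves gives $0\le F_v\le8+18a\le9$. Therefore
$$|r_v-(y_v-1)|\le18a\Gamma\le\tfrac14,\qquad|r_v|\le5.\tag{21}$$

**Convexity in $y$.** Fix a direction $h$, and let primes on $F_v$ denote derivatives along $h$. We prove by induction from the leaves that
$$F_v''\ge\frac{(F_v')^2}{100}.\tag{22}$$
Since $\phi_i\ge0$ and $|\phi_i''|\le\Gamma$ on $\mathbb R$, Taylor's inequality gives $(\phi_i')^2\le2\Gamma\phi_i$. Hence
$$|2h_v\phi_i'F_{vi}'|\le\frac{\phi_i(F_{vi}')^2}{200}+400\Gamma h_v^2.$$
Using (22) for the two children,
$$\begin{aligned}F_v''&=\Big(1+a\sum_i\phi_i''F_{vi}\Big)h_v^2+2ah_v\sum_i\phi_i'F_{vi}'+a\sum_i\phi_iF_{vi}''\\&\ge(1-818a\Gamma)h_v^2+\frac a{200}\sum_i\phi_i(F_{vi}')^2.\end{aligned}$$
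On the other hand,
$$(F_v')^2=\Big(r_vh_v+a\sum_i\phi_iF_{vi}'\Big)^2\le50h_v^2+4a^2\sum_i\phi_i(F_{vi}')^2.$$
Since $818a\Gamma<\frac12$ and $a\le\frac18$, (22) follows.

**Convexity in $x$.** Work in the rescaled variables $z_v$. By (8) and (22), the second derivative of $F_\emptyset(y(z))$ in a direction $h$ is at least
$$\sum_va^{|v|}\chi_vr_v\big\langle\theta_v,D^2\rho(z_v)[h_v,h_v]\big\rangle.$$
The term at $v$ vanishes when $\|z_v\|\le2$. Otherwise it is at least $-5C_0a^{|v|}\|h_v\|^2$.

The function $\beta$ is convex and $C^1$, and $\nabla^2\beta\succeq5C_0I$ for $\|z\|\ge2$. Thus the restriction of $f_\theta$ to any line is $C^1$ and has a nonnegative second derivative at all but finitely many points. It is therefore convex.

**Smoothness and the minimizer.** By (8), the diagonal entries of $\nabla^2F_\emptyset$ are at most $2$. The entry for a node and one of its ancestors has absolute value at most $5\Gamma$. All other entries vanish, so $\|\nabla^2F_\emptyset\|\le5\Gamma2^K$.

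Also, $\nabla\beta$ is $10C_0$-Lipschitz. By the chain rule, $\nabla f_\theta$ has Lipschitz constant at most
$$a^{-2K}\big(5\Gamma C_0^22^K+15C_0\big)\le\Lambda^K$$
for a universal $\Lambda$.

The function $f_\theta$ is nonnegative and vanishes at $x_v=a^{|v|}\theta_v$. This point has squared norm at most $\sum_{j\ge0}(2a^2)^j\le2$. Moreover, $f_\theta(0)=F_\emptyset(0)\le9$.

**The gradient bound.** Suppose $\phi_0(y_v)>0$. Then $y_v<\frac12$, so $r_v\le-\frac14$ by (21). We claim that $\|\nabla_vf_\theta\|\ge\chi_v/5$. Use (9) in three cases.

- If $\|z_v\|\le1$, the block is $\chi_vr_v\theta_v$, whose norm is at least $\chi_v/4$.
- If $1<\|z_v\|\le2$, the block is $-\alpha\theta_v+b\,z_v/\|z_v\|$ with $\alpha\ge\chi_v/4$ and $b\ge0$. The two unit vectors have inner product less than $\frac12$. The squared norm is thus at least $\alpha^2-\alpha b+b^2\ge\frac34\alpha^2\ge\chi_v^2/25$.
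- If $\|z_v\|>2$, the norm is at least $10C_0-5C_0\ge1$.

Consequently, $\|\nabla_vf_\theta\|^2\ge\chi_{v0}^2/25$ for every node. Summing over the nodes and using $\sum_v\chi_{v0}^2=\sum_\pi\chi_\pi^2Z(\pi)$ proves (10). ∎
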